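# LIMITS ON THE SOURCE VOLTAGE RANGE OF LEADING-EDGE BUCK CONVERTERS WITH A FIXED RAMP AND LINEAR INTEGRAL CONTROL

Claude

*Autonomous unpublished manuscript*

***Abstract*— The source voltage range attainable without feedforward is studied for a leading-edge buck converter in continuous conduction mode. The ramp is fixed and linear. The error amplifier is linear, with one integrator and otherwise stable poles. Small perturbations must decay at a prescribed rate throughout the range. For a loop with $n$ states, the best ratio of highest to lowest source voltage is shown to be $e^{\Theta(n)}$. It falls to $\Theta(n^2)$ if the control signal may not rise faster than the ramp. If the amplifier poles are also real, the coefficient of $n^2$ is located in an explicit interval of length at most $1/8$. The constructions assume that the power stage rings below a quarter of the switching frequency and that its ESR zero is faster than the prescribed rate. Under the same assumptions, feedforward or trailing-edge modulation covers any range with a fixed number of states.**

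## I. INTRODUCTION

The loop gain of a buck converter rises with the source voltage, and a large source voltage can cause period doubling (Hamill *et al.*, 1992). Fang and Abed (2012) located this bifurcation by exact harmonic balance. They removed it, and improved line regulation, by making the ramp proportional to the source voltage. Their model uses leading-edge modulation and allows any linear error amplifier. They also name integral control as a second route to line regulation, without following it. This raises the question of how much of the benefit of feedforward can be obtained from the amplifier alone.

Closed-form stability boundaries for given amplifiers are available (Fang, 2012; El Aroudi, 2012). Optimization over all amplifiers is classical only when the switching ripple is neglected. It is then a gain margin problem, and the source voltage ratio is at most a constant $M$, whatever the order (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). Ripple, however, changes the modulator gain, and it is deliberately shaped in switching audio amplifiers (Risbo and Neesgaard, 2006; Mouton and Putzeys, 2009). No earlier bound on what such shaping can achieve at a given order is known to the author.

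In this work, the growth of the best range with the order $n$ is determined for the exact switched model, under the assumptions of Section II.A. Ripple allows the limit $M$ to be exceeded by an exponential factor, and by no more. Under the usual rule that the control signal must not rise faster than the ramp, the growth is quadratic. With this rule and real amplifier poles, the best ratio lies asymptotically between

$$(M-1)\frac{n^2}{4}\qquad\text{and}\qquad\left(M-\tfrac12\right)\frac{n^2}{4}.$$

No such limit holds with feedforward or with trailing-edge modulation. The two modulation edges, which are analyzed by the same method, therefore have different design limits.

The proofs draw on inequalities for exponential sums; see Erdélyi (2016) for an account. Section III.B adapts the method of Halász and Kós (2008). Section III.C extends to weakly oscillating sums a comparison with polynomials that is known for real exponents (Borwein and Erdélyi, 1995). Section IV.D uses Maurey's random sampling argument in the Fourier form of Barron (1993).

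The model is set up in Section II. Limits on the range are derived in Section III, and amplifiers that match their growth are constructed in Section IV. Section V gives an example and Section VI concludes.

## II. EXACT DYNAMIC MODEL

### A. Design Problem

Time is measured in switching periods. The ramp is $h(t)=V_l+mt$ for $0\le t\le1$, repeated in each period. The diode voltage $v_{\mathrm d}$ equals the constant source voltage $V_s$ when $y<h$, and is zero otherwise. The output $v_o$ is obtained from $v_{\mathrm d}$ through the power stage

$$G_1(s)=\frac{R_cCs+1}{LC(1+\frac{R_c}{R})s^2+(\frac LR+R_cC)s+1},$$

where $R_c\ge0$ is the equivalent series resistance (ESR). The control signal $y$ is obtained from $v_o-V_r$ through an amplifier $G_2(s)$. This is a proper real rational function with a simple pole at $0$ and all other poles in the open left half-plane. A *design* is a choice of $G_2$, $V_l$ and $m$, all independent of $V_s$.

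After a shift of the state, the loop is

$$\dot{\mathbf x}=A\mathbf x+b(v_{\mathrm d}-V_r),\qquad y=c\mathbf x .$$

Its *order* is $n=2+\deg G_2$. The eigenvalues of $A$ are $\lambda_0=0$, the poles $\lambda_1,\lambda_2$ of $G_1$, and the stable amplifier poles $\lambda_3,\dots,\lambda_{n-1}$. Cancellations in $G=G_1G_2$ are allowed.

Fix a decay rate $\sigma>0$ and let $\rho=e^{-\sigma}$. A design *covers* a source voltage $V_s>V_r>0$ if the following hold.

**(C1)** There is a period-one mode and an instant $d\in(0,1)$ with $y>h$ on $[0,d)$, $y<h$ on $(d,1]$, and $\dot y(d^\pm)<m$.

**(C2)** All $n$ characteristic multipliers of this mode lie in $|z|\le\rho$.

If $[V_{\min},V_{\max}]$ is covered, the ratio $\mathcal R=V_{\max}/V_{\min}$ is called the *range*. The design obeys the *slope rule* if $\dot y\le m$ throughout the period-one mode for every $V_s$ in this interval.

The results are expressed through

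$$\Lambda=\sum_{i=0}^{2}\max(\sigma+\operatorname{Re}\lambda_i,0),\qquad M=\coth^2\frac\Lambda2,\qquad \Gamma=\ln\frac{M}{M-1}.$$

The power stage and $\sigma$ are fixed in all asymptotic statements. The constructions, but not the upper bounds, assume

$$|\operatorname{Im}\lambda_1|<\pi/2,\qquad \sigma R_cC<1. \tag{1}$$

An *exponential sum* means a real solution of a homogeneous linear differential equation with constant coefficients. Its exponents are counted with multiplicity, and their number is its order.

### B. Ripple and Multipliers

Write the impulse response $g(t)=ce^{At}b$ as

$$g(t)=K+q(t)-q(t+1),\qquad K=g(\infty),\qquad q(t)=\sum_{k\ge0}\big(g(t+k)-K\big).$$

Define the *ripple function*

$$\phi(t)=K(1-t)+q(t)-q(1).$$

It satisfies $\phi(0)=g(0)$ and $\phi(1)=0$.

In a period-one mode, the integrator forces the duty cycle to be $D=1-d=V_r/V_s$. For this $D$, the periodic response $y$ exists and is unique up to an additive constant, which is fixed by $y(d)=h(d)$. Summing the contributions of all past switchings gives

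$$\dot y(t)=V_s\big[\phi(\{t-d\})-\phi(\{t\})\big], \tag{2}$$

where braces denote the fractional part. Let

$$\psi(x)=\frac{m}{V_r}x+\phi(1-x). \tag{3}$$

Then $\psi(0)=0$, and $\psi$ is an exponential sum with exponents among $0,-\lambda_0,\dots,-\lambda_{n-1}$. All of these have *nonnegative* real parts. Eqn. (2) becomes

$$\frac{m-\dot y(d-x)}{V_s}=\psi(D+x)-\psi(x),\qquad 0<x<1-D, \tag{4}$$

$$\frac{m-\dot y(d+x)}{V_s}=\psi(D-x)+\psi(1)-\psi(1-x)-g(0),\qquad 0<x<D. \tag{5}$$

In particular, (C1) requires $\psi(D)>0$.

The multipliers follow from the standard sampled-data linearization (Fang and Abed, 1999). A perturbation $\delta\mathbf x$ just before $t=d$ delays the switching by $c\,\delta\mathbf x/(V_s\psi(D))$. The monodromy matrix is therefore $e^A(I-bc/\psi(D))$, with characteristic polynomial

$$\det(zI-e^A)\left(1+\frac{P(z)}{\psi(D)}\right),\qquad P(z)=\sum_{k\ge1}g(k)z^{-k}. \tag{6}$$

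Here $P$ is continued as a rational function. Setting $z=-1$ gives $\psi(D)+P(-1)=0$, the time-domain form of the harmonic balance condition for period doubling.

### C. Allowed Variation of the Modulator Gain

Suppose that $[V_{\min},V_{\max}]$ is covered. Let $D_1=V_r/V_{\max}$ and $D_2=V_r/V_{\min}$, and let $[\psi_-,\psi_+]$ be the image of $[D_1,D_2]$ under $\psi$. The classical gain margin argument is now applied to Eqn. (6). Assume $\psi_-<\psi_+$, since otherwise the bound below is trivial.

By (C2), $P$ omits $[-\psi_+,-\psi_-]$ on $|z|>\rho$. It also has a pole of full multiplicity at every eigenvalue of $e^A$ in that region. Hence

$$W=\sqrt{\frac{\psi_++P}{\psi_-+P}}$$

is analytic there, including at infinity, and has positive real part. The function $(W-1)/(W+1)$ is bounded by $1$ and vanishes at these eigenvalues with their multiplicities. By the Schwarz lemma, its value at infinity is at most

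$$\prod_{|e^{\lambda_i}|>\rho}\frac{\rho}{|e^{\lambda_i}|}\le e^{-\Lambda}.$$

Since $P(\infty)=0$, it follows that

$$\psi_+\le M\psi_- . \tag{7}$$

If the ripple term in Eqn. (3) is neglected, Eqn. (7) reads $\mathcal R\le M$. In the exact model, a wide range requires $\psi$ to rise quickly from zero and then stay within a factor $M$.

## III. LIMITS ON THE SOURCE VOLTAGE RANGE

Throughout this section a design of order $n$ has range $\mathcal R=D_2/D_1>1$, and $J=\lfloor\mathcal R\rfloor$.

### A. Arbitrary Amplifiers

Set $u_k=(M+1)/2-\psi(kD_1)/\psi_-$ for integer $k$. By Eqn. (7),

$$u_0=\frac{M+1}2,\qquad |u_k|\le\frac{M-1}2\quad(1\le k\le J).$$

The roots of $\chi(z)=(z-1)\prod_{i=0}^{n-1}(z-e^{\lambda_iD_1})$ lie in the closed unit disc. Let $w_i\in\mathbb R^{n+1}$ be the coefficient vector of $z^i$ modulo $\chi$, and let $\mathcal K_k$ be the convex hull of $\pm w_0,\dots,\pm w_k$.

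The sequence $i\mapsto u_{k-i}$ satisfies the recurrence with characteristic polynomial $\chi$. So there is a linear functional $\ell_k$ with $\ell_k(w_i)=u_{k-i}$. For $1\le k\le J$, the set $\mathcal K_k$ contains the three sets

$$\mathcal K_{k-1},\qquad \pm\left(1-\tfrac1M\right)w_k+\tfrac1M\mathcal K_{k-1}.$$

On the first, $|\ell_k|\le(M-1)/2$. On the other two, $\pm\ell_k\ge(M-1)/2$. Their interiors are thus disjoint, and

$$\operatorname{vol}\mathcal K_k\ge(1+2M^{-n-1})\operatorname{vol}\mathcal K_{k-1}.$$

On the other hand, $\mathcal K_n$ is the unit ball of the $\ell^1$ norm. A divided difference of order $i$ of $z^k$ at points of the unit disc has modulus at most $\binom ki$. Newton's interpolation formula at the roots of $\chi$ therefore gives

$$\|w_k\|_1\le\sum_{i=0}^n\binom ki2^i\le(2k+1)^n.$$

For $J>n$, comparison of the volumes of $\mathcal K_J$ and $\mathcal K_n$ yields

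$$(1+2M^{-n-1})^{J-n}\le(2J+1)^{n(n+1)}.$$

Since $\ln(1+2x)\ge x$ on $[0,1]$, the following is proved.

**Theorem 1.** *Every design of order $n$ satisfies*

$$\mathcal R\le n+1+n(n+1)M^{n+1}\ln(2\mathcal R+1).$$

*In particular, $\mathcal R\le M^{n+o(n)}$.*

### B. Designs Obeying the Slope Rule

Let $f(x)=\psi(x+D_1)-\psi(x)$, an exponential sum with exponents among $-\lambda_0,\dots,-\lambda_{n-1}$. By Eqn. (4), the slope rule gives $f\ge0$ on $[0,1-D_1]$. Put $f_i=f(iD_1)$. Then $f_0=\psi(D_1)>0$, and Eqn. (7) gives

$$\sum_{i=0}^{J-1}f_i=\psi(JD_1)\le Mf_0. \tag{8}$$

A lemma of Halász (Turán, 1984, Lemma 10.8) provides, for every $l\ge1$, a polynomial $H_l$ of degree at most $l$ with $H_l(0)=1$, $H_l(1)=0$ and $|H_l|\le e^{2/l}$ on the unit disc. Let $l=\lfloor(\mathcal R-1)/(2n)\rfloor$. If $l\ge1$, form

$$H(z)=\prod_{i=0}^{n-1}H_l(e^{\lambda_iD_1}z),\qquad (1-H(z))^2=\sum_{i=2}^{J-1}c_iz^i.$$

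The Cauchy–Schwarz inequality and Parseval's identity give

$$|c_i|\le\|1-H\|_2^2=\|H\|_2^2-1\le e^{4n/l}-1.$$

The polynomial $1-(1-H)^2$ is divisible by $\prod_i(z-e^{-\lambda_iD_1})$, so it annihilates the sequence $f_i$. Hence

$$f_0=\sum_i c_if_i\le(e^{4n/l}-1)(M-1)f_0.$$

This means $l\le4n/\Gamma$, which also holds if $l=0$.

**Theorem 2.** *Every design of order $n$ that obeys the slope rule satisfies*

$$\mathcal R\le1+2n+8n^2/\Gamma.$$

### C. Designs with Little Ringing

Let $\Omega$ be the sum of the positive imaginary parts of the $\lambda_i$. Suppose that $\Omega<\pi/2$, and put $\beta=\Omega\tan\Omega$. Under (1), this includes every amplifier with real poles.

Let $p_1,\dots,p_N$ be the list $-\lambda_0,\dots,-\lambda_{n-1}$, with or without an extra $0$. Let $E$ be the space of exponential sums with these exponents. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

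$$w(x_1,\dots,x_N):=\int\exp\Big(\sum_{i,l}p_i|U_{il}|^2x_l\Big)dU=c_N\frac{\det[e^{p_ix_l}]}{\Delta(p)\Delta(x)}.$$

Here $dU$ is Haar probability measure on the unitary group, $\Delta$ is the Vandermonde determinant, and $c_N>0$. Coincident arguments are interpreted by divided differences.

The function $w$ is real because the list of exponents is closed under conjugation. For $x_l\in[0,1]$, the exponent in the integral has imaginary part in $[-\Omega,\Omega]$. Its derivative in $x_l$ has nonnegative real part and imaginary part in the same interval. Taking real parts under the integral gives

$$w>0,\qquad \partial w/\partial x_l\ge-\beta w.$$

Thus Hermite interpolation from $E$ at $N$ points of $[0,1]$ is uniquely solvable. The elements of $E$ with zeros $x_1,\dots,x_{N-1}\in[0,1]$, counted with multiplicity, are the multiples of the determinant regarded as a function of $x_N=x$. They have the form

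$$\text{const}\cdot\prod_{l<N}(x-x_l)\,\tilde w(x),\qquad \tilde w>0,\quad e^{\beta x}\tilde w(x)\text{ nondecreasing on }[0,1]. \tag{9}$$

Now take $N=n+1$, so that $E$ contains $1$ and $\psi$. Let $x_0<\dots<x_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[D_1,D_2]$. Let $l_i$ be the Lagrange polynomials for these nodes, and let $e_i$ be the Lagrange basis of $E$. By Eqn. (9), $e_i(0)$ has sign $(-1)^i$ and $|e_i(0)|\le e^\beta|l_i(0)|$.

Put $\Sigma=\sum_{i\text{ odd}}|e_i(0)|$. Since $\sum_ie_i(0)=1$,

$$0=\psi(0)=\sum_ie_i(0)\psi(x_i)\ge(1+\Sigma)\psi_--\Sigma\psi_+ .$$

Eqn. (7) then gives $\Sigma\ge1/(M-1)=\sinh^2(\Lambda/2)$.

Write $\mathcal R=\coth^2(\vartheta/2)$ with $\vartheta>0$. Evaluating the Chebyshev polynomial at $0$ gives $\sum_i|l_i(0)|=\cosh n\vartheta$, while $\sum_il_i(0)=1$. Therefore

$$\Sigma\le e^\beta\sinh^2(n\vartheta/2)\le\sinh^2(e^{\beta/2}n\vartheta/2).$$

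The two bounds on $\Sigma$ give the next result.

**Theorem 3.** *Every design of order $n$ with $\Omega<\pi/2$ satisfies*

$$\mathcal R\le\coth^2\frac{e^{-\beta/2}\Lambda}{2n}.$$

### D. Combined Slope Rule and Little Ringing

Suppose that both restrictions hold. Let $k=\lfloor n/2\rfloor+1$, $\gamma=\lceil2\beta\rceil$ and $N=J-1$. The bound below is trivial unless $N\ge k+\gamma$, which is now assumed.

On $\{0,\dots,N\}$, take the weights $\mu_i=\binom{N-i+\gamma}{\gamma}$. They satisfy

$$\frac{\mu_i}{\mu_0}=\prod_{l=1}^{\gamma}\Big(1-\frac i{N+l}\Big)\le e^{-\gamma i/(2N)}\le e^{-\beta iD_1}. \tag{10}$$

Their orthogonal polynomials are Hahn polynomials. The monic one of degree $l$ has squared norm $(N+l+\gamma+1)!/(N-l)!$, times a factor independent of $N$ (Koekoek *et al.*, 2010, Section 9.5).

Let $\mathbf G$ be the Gram matrix of $1,x,\dots,x^{k-1}$ for these weights, and let $\mathbf G'$ be the same matrix with the point $0$ deleted. Up to translation, this deletion replaces $N$ by $N-1$. The rank-one determinant formula gives

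$$\kappa:=\max_{\deg Q<k}\frac{\mu_0Q(0)^2}{\sum_i\mu_iQ(i)^2}=1-\frac{\det\mathbf G'}{\det\mathbf G}=1-\prod_{l=0}^{k-1}\frac{N-l}{N+l+\gamma+1}.$$

By Lukács's theorem (Szegő, 1975, Theorem 1.21.1), a polynomial $\Pi\ge0$ on $[0,N]$ of degree at most $2k-2$ equals $Q^2+x(N-x)Q_1^2$ with $\deg Q<k$. Consequently

$$\mu_0\Pi(0)\le\kappa\sum_i\mu_i\Pi(i). \tag{11}$$

Consider the cone of exponential sums with exponents $-\lambda_0,\dots,-\lambda_{n-1}$ that are nonnegative on $[0,ND_1]$. It is closed and pointed, so it is generated by its extreme rays. Suppose that an element $F$ has at most $n-2$ zeros in this interval, counted with multiplicity. Then some sum $F_1$ independent of $F$ vanishes at these points to at least the same orders. The quotient $F_1/F$ is bounded, so $F\pm\epsilon F_1$ lie in the cone for small $\epsilon$, and $F$ is not extreme.

Every extreme element therefore has the form (9), with a polynomial factor of degree $n-1\le2k-2$. By Eqns. (10) and (11), it satisfies $F(0)\le\kappa\sum_{i=0}^NF(iD_1)$. This inequality extends by linearity to the whole cone, which contains the function $f$ of Section III.B. Eqn. (8) then gives $\kappa\ge1/M$, that is,

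$$\Gamma\le\sum_{l=0}^{k-1}\ln\Big(1+\frac{2l+\gamma+1}{N-l}\Big)\le\frac{k(k+\gamma)}{N-k+1}.$$

Since $\mathcal R<N+2$, the following is obtained.

**Theorem 4.** *Every design of order $n$ that has $\Omega<\pi/2$ and obeys the slope rule satisfies*

$$\mathcal R\le k+\gamma+1+\frac{k(k+\gamma)}{\Gamma},\qquad k=\lfloor n/2\rfloor+1,\quad\gamma=\lceil2\Omega\tan\Omega\rceil.$$

## IV. AMPLIFIER DESIGN

Assumption (1) is now in force. The idea is to assign the samples $g(k)$ and the ripple function $\phi$ independently.

Those of $\lambda_0,\lambda_1,\lambda_2$ with real part greater than $-\sigma$ are called *slow*. An exponential sum is *fast* if all its exponents have real part less than $-\sigma$. For a fast sum $r$, write

$$\|r\|_*=\sum_{k\ge2}|r(k)|\rho^{-k}.$$

Adding $r$ to $q$ adds $r(t)-r(t+1)$ to $g$ and adds $r(t)-r(1)$ to $\phi$. It adds $r(1)/z$ to $P$, up to an error of at most $2\|r\|_*$ on $|z|\ge\rho$.

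### A. Assignment of the Samples

Fix an interval $\mathcal I=[\kappa_-,\kappa_+]\subset(0,\infty)$ with $\kappa_+/\kappa_-<M$. The argument of Section II.C is now reversed. For $\rho'<\rho$ and $z_i=e^{\lambda_i}$, let

$$\mathcal B(z)=\prod_{\lambda_i\text{ slow}}\frac{\rho'(z-z_i)}{\bar z_iz-\rho'^2},\qquad W=\frac{1+\mathcal B}{1-\mathcal B}.$$

As $\rho'\to\rho$, one has $W(\infty)^2\to M$. After choosing $\rho'$ and enlarging $\mathcal I$, it may be assumed that $W(\infty)^2=\kappa_+/\kappa_-$. Define

$$P_*=\frac{\kappa_+-\kappa_-W^2}{W^2-1}.$$

This real rational function vanishes at infinity. On $|z|>\rho'$ its poles are exactly the slow $z_i$, with their multiplicities. It omits $-\mathcal I$ there, because $\operatorname{Re}W>0$. By compactness, on $|z|\ge\rho$ it stays at some distance $\delta>0$ from $-\mathcal I$.

By (1), distinct slow $\lambda_i$ give distinct $z_i$. Separating the principal parts therefore gives

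$$P_*(z)=\sum_{k\ge1}\big(g_*(k)+a_k\big)z^{-k}.$$

Here $g_*$ is an exponential sum whose exponents are exactly the slow $\lambda_i$, and $a_k\rho^{-k}$ decays geometrically.

Call $g$ *admissible* if $g-g_*$ is a fast sum, $g(0)=0$, and $|P-P_*|<\delta$ on $|z|\ge\rho$. Its Laplace transform $G$ has relative degree at least two, so $G_2=G/G_1$ is proper. The poles of $G_2$ are a simple pole at $0$, exponents of $g-g_*$, and possibly $-1/(R_cC)$. The loop order exceeds the order of $g$ by at most three.

By (1), the only eigenvalues of $e^A$ in $|z|>\rho$ are the slow $z_i$. In Eqn. (6) they are cancelled by the poles of $P$. Thus, *for admissible $g$, a mode satisfying (C1) also satisfies (C2) whenever $\psi(D)\in\mathcal I$.*

### B. Assignment of the Ripple

Let $\phi_*$ be the ripple function of $g_*$, and let $b_k=\sum_{i\ge k}a_i$. Given real numbers $\nu$ and $\tau$ and a large integer $k_0$, choose a compactly supported $F\in C^1[0,\infty)$ with

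$$F(t)=b_1+\tau+\nu(1-t)-\phi_*(t)\qquad(0\le t\le1),$$

with $F(k)=b_k$ for $2\le k\le k_0$, and with $F(k)=0$ for $k>k_0$.

The function $e^{(\sigma+1)t}F(t)$ is $C^1$ in the variable $e^{-t}\in[0,1]$. By the Weierstrass theorem, it can be approximated in $C^1$ by a polynomial $Q$ in that variable, with equality at $t=0$ and $t=1$. Put

$$r_0(t)=e^{-(\sigma+1)t}Q(e^{-t}),\qquad g_0(t)=g_*(t)+r_0(t)-r_0(t+1).$$

Then $r_0$ is a fast sum with real exponents. Both $\|r_0-F\|_{C^1[0,1]}$ and $\sum_{k\ge2}|r_0(k)-b_k|\rho^{-k}$ can be made arbitrarily small. For any $\epsilon>0$, the functions $\phi_0$ and $P_0$ belonging to $g_0$ can hence be made to satisfy

$$g_0(0)=\nu,\qquad|\phi_0'+\nu|\le\frac\epsilon2\ \text{ on }[0,1],\qquad\Big|P_0-P_*-\frac\tau z\Big|\le\frac\delta2\ \text{ on }|z|\ge\rho. \tag{12}$$

For the leading-edge designs, take $\nu=-1$, $\tau=1$ and $m=(1+2\epsilon)V_r$. Suppose that a fast sum $r$ satisfies

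$$|r(0)|+|r(1)+1|+\|r\|_*\le\eta. \tag{13}$$

Choose $\alpha$ so that $\tilde r=r+\alpha e^{-(\sigma+1)t}$ has $\tilde r(0)-\tilde r(1)=1$. Then $\alpha=O(\eta)$. The function $g(t)=g_0(t)+\tilde r(t)-\tilde r(t+1)$ has $g(0)=0$ and $|P-P_*|\le\delta/2+O(\eta)$. The implied constants depend only on $\sigma$. Together with Eqn. (3), this proves the following.

**Lemma 1.** *Given $\mathcal I$ and $\epsilon>0$, there are $\eta>0$ and $n_0$ with this property. Every fast sum $r$ satisfying (13) yields a design with admissible $g$, of order at most $n_0$ plus the order of $r$, for which*

$$\psi(x)=\psi_0(x)+r(1-x)-r(1),\qquad\psi_0(0)=0,\qquad\epsilon\le\psi_0'\le3\epsilon\ \text{ on }[0,1].$$

*All nonreal amplifier poles are exponents of $r$.*

### C. Quadratic Range with Real Poles

Let $U$ be a polynomial of degree at most $N$ with $|U|\le1$ on $[0,1]$. It is first converted into a fast sum of order $N+o(N)$. Put $p=\lceil N^{2/3}\rceil$, $s=\lceil N^{1/6}\rceil$, and

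$$r=UXY,\qquad X(t)=\prod_{i=2}^{p}\Big(1-\frac{t^s}{i^s}\Big),\qquad Y(t)=e^{-pt}\sum_{i=0}^{3p}\frac{(pt)^i}{i!}.$$

The only exponent of $r$ is $-p$, and its order is at most $N+sp+3p+1$.

One has $X(0)=Y(0)=1$. For large $N$, on $[0,1]$,

$$|X'|\le3s2^{-s},\qquad|Y'|\le p(e/3)^{3p},\qquad|U'|\le2N^2,$$

the last by Markov's inequality. Also, $r$ vanishes at $2,\dots,p$. For $t>p$, Chebyshev's bound gives $|U|\le(4t)^N$, while $|X|\le t^{sp}$ and $Y\le e^{-p(t-1)}t^{3p}$. Since $p^2/(N\ln N)\to\infty$, these imply $|r(t)|\le e^{-pt/2}$ for all $t>p$ and large $N$. Therefore, uniformly in $U$,

$$\|r-U\|_{C^1[0,1]}\to0,\qquad\|r\|_*\to0\qquad(N\to\infty). \tag{14}$$

The polynomial is chosen next. Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$, and put $Q_k(x)=\sum_{i<k}L_i(0)L_i(x)$. Since $L_i(0)^2=2i+1$,

$$Q_k(0)=\int_0^1Q_k^2=k^2.$$

The zeros of the $L_i$ lie in $(0,1)$, so $Q_k(x)\ge k^2$ for $x\le0$.

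Fix $1<M'<M$ and define $a$ by $1/a=1+(M'-1)k^2$. Let $S$ be the increasing polynomial of degree $2k-1$ with

$$S(0)=0,\qquad S(1)=1,\qquad S'(x)=\text{const}\cdot Q_k\Big(\frac{x-a}{1-a}\Big)^2.$$

Then

$$\frac1{S(a)}\le1+\frac{(1-a)k^2}{ak^4}=M'.$$

Choose $\epsilon>0$ so that $\mathcal I=[1/M'-\epsilon,\,1+4\epsilon]$ is a positive interval with ratio less than $M$. Apply Eqn. (14) to $U(t)=S(1-t)-1$. For large $k$, (13) holds, and Lemma 1 gives a design of order at most $2k+o(k)$ with $\psi=\psi_0+S+o(1)$ in $C^1[0,1]$.

Thus $\psi'>0$, and the right sides of Eqns. (4) and (5) are positive. This gives (C1) and the slope rule. Moreover $\psi(D)\in\mathcal I$ for $a\le D<1$, which gives (C2). Since $M'<M$ was arbitrary, the following is proved.

**Theorem 5.** *Under (1), there are designs of order at most $n$, with real amplifier poles and obeying the slope rule, that cover every $V_s$ with*

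$$1<\frac{V_s}{V_r}\le\big(M-1-o(1)\big)\frac{n^2}4.$$

### D. Exponential Range with Resonant Poles

By Theorems 2 and 3, a much wider range requires both ringing and a violation of the slope rule. The control signal must still cross the ramp only once per cycle. A bank of resonators with random frequencies achieves this.

Choose $0<\epsilon\le1/20$ so that $\mathcal I=[1-3\epsilon,1+5\epsilon]$ has ratio less than $M$. Let $\eta$ be given by Lemma 1. Let $\varphi$ be a real Schwartz function equal to $e^{-\xi}$ for $\xi\ge0$, and write

$$\varphi(\xi)=\int\hat\varphi(\omega)e^{j\omega\xi}d\omega,\qquad B=\int(1+\omega^2)|\hat\varphi(\omega)|\,d\omega.$$

Fix $p>\sigma$ so large that $2B\sum_{i\ge2}e^{-p(i-1)}\rho^{-i}\le\eta/2$. Put $\eta_1=\min(\epsilon,\eta/5)$ and $\eta_2=e^{-p}\eta_1/2$.

Draw $\omega_1,\dots,\omega_k$ independently with density $(1+\omega^2)|\hat\varphi|/B$, and let

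$$\theta(\xi)=\frac1k\sum_{i=1}^k\frac{B\cos(\omega_i\xi+\arg\hat\varphi(\omega_i))}{1+\omega_i^2}.$$

The means of $\theta$ and $\theta'$ are $\varphi$ and $\varphi'$. Each summand and its first two derivatives are bounded by $B$. By Hoeffding's inequality, at a given point each of $|\theta-\varphi|$ and $|\theta'-\varphi'|$ exceeds $\eta_2/2$ with probability at most $2\exp(-k\eta_2^2/(8B^2))$. Both differences are $2B$-Lipschitz.

Let $N=\exp(k\eta_2^2/(9B^2))$, and take a union bound over a grid of mesh $\eta_2/(4B)$ in $[0,N]$. For large $k$, some choice of frequencies keeps both differences at most $\eta_2$ on all of $[0,N]$. For this choice and large $k$, the function $Z(\xi)=e^{p\xi/N}\theta(\xi)$ satisfies

$$|Z(\xi)-e^{-\xi}|\le\eta_1,\qquad|Z'(\xi)+e^{-\xi}|\le\eta_1\qquad(0\le\xi\le N). \tag{15}$$

Set $r(t)=Z'(N(1-t))$. This is a fast sum of order at most $2k$, with exponents $-p\pm jN\omega_i$. For large $k$ it obeys $|r(t)|\le2Be^{-p(t-1)}$, so (13) holds. Lemma 1 gives a design of order at most $2k+n_0$ with

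$$\psi(x)=\psi_0(x)+Z'(Nx)-Z'(0).$$

By Eqn. (15), $\psi-\psi_0$ is within $2\epsilon$ of $1-e^{-Nx}$ on $[0,1]$. Let $D<1$ satisfy $u:=ND\ge\ln(1/\epsilon)$. Then $u>1$ and $\psi(D)\in\mathcal I$. Since $g(0)=0$, the crossing at $d$ is transversal on both sides. It remains to exclude other crossings.

*Before the switching instant.* Let $0<s\le1-D$ and $v=Ns$. Integrating Eqn. (4) and dropping the positive contribution of $\psi_0$ gives

$$\begin{aligned}\frac{N(y-h)(d-s)}{V_s}&\ge Z(u+v)-Z(u)-Z(v)+Z(0)\\&\ge(1-e^{-u})(1-e^{-v})-2\epsilon\min(v,2)\\&\ge\left(\tfrac14-2\epsilon\right)\min(v,2)>0.\end{aligned}$$

The second line uses the first bound in Eqn. (15) when $v\ge2$, and the second bound when $v<2$.

*After the switching instant.* The right side of Eqn. (5) is at least $1-e^{-N(D-x)}-6\epsilon$, which decreases in $x$. For $0<s\le D$, the average of this lower bound over $[0,s]$ is at least its average over $[0,D]$. Hence

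$$\frac{(h-y)(d+s)}{sV_s}\ge1-\frac{1-e^{-u}}u-6\epsilon\ge e^{-1}-6\epsilon>0.$$

Thus (C1) and (C2) hold whenever $1<V_s/V_r\le N/\ln(1/\epsilon)$.

**Theorem 6.** *Under (1), there is $c_0>0$, depending on the power stage and on $\sigma$, such that for every large $n$ some design of order at most $n$ covers every $V_s$ with $1<V_s/V_r\le e^{c_0n}$.*

### E. Comparison with Feedforward and Trailing-Edge Modulation

Keep $\epsilon$ and $\mathcal I$ as in Section IV.D.

For feedforward, take $\nu=\tau=0$ in Eqn. (12), so that $g_0$ is admissible. Following Fang and Abed (2012), make the ramp proportional to the source, here with $m=V_s$. By Eqn. (2), $(m-\dot y)/V_s$ lies in $[1-\epsilon,1+\epsilon]$ throughout the cycle. Hence (C1), (C2) and the slope rule hold for every $V_s>V_r$.

In trailing-edge modulation, the switch is on during $(0,D)$ and turns off when $y$ meets a fixed ramp of slope $-m$. The inequalities in (C1) and in the slope rule are reversed accordingly. Now $\dot y=V_s[\phi(\{t\})-\phi(\{t-D\})]$, and Eqn. (6) holds with $\psi$ replaced by

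$$\tilde\psi(x)=\frac{m}{V_r}x+\phi(x).$$

This function contains *decaying* exponentials, so a single fast pole can produce a steep rise.

Take $\nu=1$, $\tau=0$ and $m=(1+2\epsilon)V_r$, and add $-e^{-Nt}/(1-e^{-N})$ to $q$. For large $N$ the resulting $g$ is admissible, and

$$\tilde\psi(x)=\psi_0(x)+\frac{1-e^{-Nx}}{1-e^{-N}},\qquad\psi_0(0)=0,\quad\epsilon\le\psi_0'\le3\epsilon.$$

The relative slope $(m+\dot y)/V_s$ equals $\tilde\psi(t)+\tilde\psi(1)-\tilde\psi(t+1-D)$ for $t<D$, and $\tilde\psi(t)-\tilde\psi(t-D)$ for $t>D$. Both are positive. Also, $\tilde\psi(D)\in\mathcal I$ for $ND\ge\ln(1/\epsilon)$, and the order does not depend on $N$.

**Theorem 7.** *Under (1), there is an order $n_1$, depending only on the power stage and on $\sigma$, with two properties. With feedforward, one loop of order at most $n_1$ covers every $V_s>V_r$. With trailing-edge modulation and a fixed ramp, each interval $(V_r,V_{\max}]$ is covered by some loop of order at most $n_1$. These loops have real amplifier poles and obey the slope rule.*

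## V. ILLUSTRATIVE EXAMPLE

The bounds are evaluated for the power stage of Hamill *et al.* (1992), which was also used by Fang and Abed (2012). It has a switching period of 400 $\mu$s, $L=20$ mH, $C=47$ $\mu$F, a load of 22 ohms, and $R_c=0$. In units of the switching period, $\lambda_{1,2}=-0.1934\pm0.3644j$, so (1) holds. For amplifiers with real poles, $\beta=0.139$ and $\gamma=1$.

First let $\rho=1/2$. Then $\Lambda=1.693$, $M=2.106$ and $\Gamma=0.644$. Table 1 lists the resulting limits, rounded upward. The column $n=5$ corresponds to a type-III amplifier.

Table 1: Upper bounds on $\mathcal R$ for real amplifier poles and $\rho=1/2$

| Loop order $n$ | 5 | 9 | 13 |
|---|---|---|---|
| Ripple neglected | 2.11 | 2.11 | 2.11 |
| With the slope rule (Theorem 4) | 24 | 54 | 96 |
| Without the slope rule (Theorem 3) | 41 | 131 | 272 |

With real poles and the slope rule, a range of $100$ therefore needs an amplifier of order at least $12$. For large $n$, Theorems 4 and 5 place the best range in this class between $0.276\,n^2$ and $0.389\,n^2$.

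The bounds are much closer for a milder decay requirement. For $\rho=0.9$, only the integrator is slow, and $M=361$. The best range in the same class then lies between $(90-o(1))n^2$ and $(90.125+o(1))n^2$.

## VI. CONCLUSIONS

The extent to which linear integral control can replace source feedforward has been determined, in order of growth, for the leading-edge buck converter with a fixed linear ramp. Let $\mathcal R_n$ be the supremum of the range over designs of order at most $n$, at a fixed decay rate. Table 2 collects the results under (1). In its third row, $\Omega_0$ is any constant with $|\operatorname{Im}\lambda_1|\le\Omega_0<\pi/2$.

Table 2: Best source voltage range without feedforward

| Restriction | Growth of $\mathcal R_n$ | Theorems |
|---|---|---|
| None | $e^{\Theta(n)}$ | 1, 6 |
| Slope rule | $\Theta(n^2)$ | 2, 5 |
| $\Omega\le\Omega_0$ | $\Theta(n^2)$ | 3, 5 |
| Both | $\frac{M-1}4-o(1)\le\frac{\mathcal R_n}{n^2}\le\frac1{4\Gamma}+o(1)$ | 4, 5 |

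The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ gives $1/\Gamma\le M-\frac12$, so the two constants in the last row differ by at most $1/8$. A range $\mathcal R$ thus costs $\Theta(\sqrt{\mathcal R})$ states under the slope rule and $\Theta(\log\mathcal R)$ states without it. With feedforward or trailing-edge modulation, the cost is bounded.

The constructions are existence results for a known power stage. They control the local decay rate, and nothing is claimed about component tolerances or large transients. Curved ramps and amplifiers with unstable poles are not treated. The exact quadratic coefficient and the exact exponential rate remain open.
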